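\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\oI}{\overline{I}}
\newcommand{\oJ}{\overline{J}}
\begin{document}
\title{A short proof of the fast generalized Bruhat decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the fast generalized Bruhat decomposition}
\institute{}
\maketitle

\begin{abstract}
Malaschonok showed that over any field a matrix $A$ can be brought to a
truncated permutation matrix $E=LAU$ by triangular factors, without pivoting,
using four decompositions and 17 multiplications of half size. We derive this
from one formula for a matrix cut into two blocks, applied once to the columns
and twice to the rows. The proof covers rectangular matrices of any size and
rank. If a matrix product of order $n$ costs $\gamma n^\beta+o(n^\beta)$
multiplications, where $2<\beta\le 3$, then a decomposition of order $n$ costs
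at most $17\gamma n^\beta/(2^\beta-4)+o(n^\beta)$.
\end{abstract}

\section{Introduction}

Not every matrix is a product $LU$ of a lower and an upper triangular matrix.
The usual remedy is to permute its rows or columns first. Another is to place
the permutation between the triangular factors.

The second choice leads to the Bruhat decomposition $V_1wV_2$ of a nonsingular
matrix, with $V_1,V_2$ upper triangular and $w$ a permutation matrix
\cite{Bruhat}. Grigoriev \cite{Grig} extended it to singular matrices by
allowing singular triangular factors.

Strassen \cite{Strassen} reduced inversion to matrix multiplication when the
leading blocks met in the recursion are invertible. Bunch and Hopcroft
\cite{BH} treated all nonsingular matrices, and Ibarra, Moran and Hui
\cite{IMH} treated arbitrary rank. These two algorithms and their relatives
\cite{Stor,JPS,MS} cut the matrix into two blocks, always in the same
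direction. At the bottom of the recursion they search a whole row or column for
a pivot, and they permute accordingly.

Malaschonok \cite{Mal} avoided both the search and the exchanges, which are
costly when the blocks lie on different processors. His $LEU$-decomposition
$LAU=E$ is computed from four decompositions and 17 products of half size. His
proof writes out $L$ and $U$ for a matrix of four blocks and checks the block
equations with more than a dozen auxiliary identities. It then checks the zero
patterns of the factors separately.

Later treatments of this recursion also work with all four blocks at once. In
\cite{LDU}, and in the work of Evtushevskaya-Konovalova and Tiskin \cite{ET} on
its communication cost, it is presented as a sequence of five two-sided
transformations. Dumas, Pernet and Sultan \cite{DPS13,DPS17} identified $E$ as
the rank profile matrix and recovered an $LEU$-decomposition from a $PLUQ$
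decomposition. Their algorithm is rank sensitive and has a smaller constant.
However, it permutes rows and columns, and a further argument is needed to show
that the permuted factors are triangular.

Here we prove Malaschonok's theorem without verifying any equation in four
blocks. We write the two-block elimination step in a form that needs no
exchanges and whose hypotheses are invariant under transposition
(Lemma~\ref{two}). It can therefore be applied to columns and to rows in turn.
Three applications give the four recursive calls and exactly 17 products. The
only other ingredient is the identity $L^{-1}=\oI_E+AUE^T$, which controls the
zero patterns once and for all.

The decomposition, the notation and the bounds are those of \cite{Mal}. The
two-block step is classical in its pivoted form \cite{BH,IMH,Stor}, and cutting
the dimensions in turn is familiar from recursive matrix multiplication
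\cite{FLPR}. Our contribution is the proof obtained by combining these ideas.
It does not rely on any result of the cited papers.

\section{Preliminaries}

All matrices are over an arbitrary field $F$. They may be rectangular or empty,
and $\Id$ is an identity matrix of the appropriate order.

A \emph{truncated permutation matrix} $E$ has entries $0$ and $1$, with at most
one $1$ in each row and each column. Put
\[
I_E=EE^T,\qquad J_E=E^TE,\qquad \oI_E=\Id-I_E,\qquad \oJ_E=\Id-J_E .
\]
These are diagonal matrices with entries $0$ and $1$. The ones of $I_E$ mark
the nonzero rows of $E$, and the ones of $J_E$ mark its nonzero columns. In
particular $\oJ_EE^T=0$. For a matrix named $E_k$ we write $I_k,J_k$ in place
of $I_{E_k},J_{E_k}$.

\begin{definition}
A \emph{reduction} of $A$ is a triple $(L,E,U)$, where $L$ is nonsingular lower
triangular, $U$ is nonsingular upper triangular, $E$ is a truncated permutation
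matrix, and
\begin{equation}\label{def}
LAU=E,\qquad L\,\oI_E=\oI_E,\qquad \oJ_E\,U=\oJ_E .
\end{equation}
It is an \emph{$LEU$-decomposition} if $U$ is also unitriangular.
\end{definition}

If $(L,E,U)$ is a reduction of $A$, then $(U^T,E^T,L^T)$ is a reduction of
$A^T$. So each statement about reductions has a transposed version.

\begin{proposition}\label{zero}
Let $(L,E,U)$ be a reduction of $A$. If row $i$ of $A$ is zero, then row $i$ of
$E$ is zero and row $i$ of $L$ equals row $i$ of $\Id$. The same holds for the
columns of $A$, $E$ and $U$.
\end{proposition}
\begin{proof}
By (\ref{def}) we have $L^{-1}\oI_E=\oI_E$ and $L^{-1}I_E=AUE^T$. Adding these
gives
\[
L^{-1}=\oI_E+AUE^T .
\]
Hence $L^{-1}$ and $\oI_E$ have the same row $i$. Since $L^{-1}$ is
nonsingular, this row is nonzero, so it is the unit row $e_i^T$. Therefore row
$i$ of $E$ is zero, and $e_i^TL^{-1}=e_i^T$ gives $e_i^TL=e_i^T$. For columns,
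transpose. \qed
\end{proof}

The definition in \cite{Mal} looks stronger than ours. Given diagonal matrices
$I,J$ with entries $0$ and $1$ such that $A=IAJ$, it requires
\[
L-\oI_E=I(L-\oI_E)I_E,\qquad U-\oJ_E=J_E(U-\oJ_E)J .
\]
These conditions hold automatically. Indeed, $(L-\oI_E)\oI_E=0$ by (\ref{def}),
and $(\Id-I)(L-\oI_E)=0$ by Proposition~\ref{zero}. The condition on $U$
follows by transposition.

The passage to the Bruhat form is the one in \cite{Mal}, written here without
inverses. Let $R$ be the permutation matrix with ones on the antidiagonal.

\begin{proposition}\label{bruhat}
Let $C$ be square, and let $(L,E,U)$ be a reduction of $A=RC$. Let $P$ be any
permutation matrix that contains the ones of $E$. Then
\[
V_1=R(AUE^T)R,\qquad w=RP,\qquad V_2=E^TLA
\]
give a generalized Bruhat decomposition $C=V_1wV_2$.
\end{proposition}
\begin{proof}
The matrix $AUE^T=L^{-1}I_E$ is lower triangular, so $V_1$ is upper triangular.
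So is $V_2=J_EU^{-1}$. Since $R^2=\Id$ and $I_EPJ_E=E$, we get
$V_1wV_2=RL^{-1}EU^{-1}=C$. \qed
\end{proof}

\begin{example}
For $ab\ne0$ the middle factor below is not a product $LU$, but it has the
$LEU$-decomposition
\[
\begin{pmatrix}a^{-1}&0\\0&b^{-1}\end{pmatrix}
\begin{pmatrix}0&a\\b&c\end{pmatrix}
\begin{pmatrix}1&-c/b\\0&1\end{pmatrix}
=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
\end{example}

\section{Algorithm of $LEU$-decomposition}

\begin{lemma}\label{two}
Let $(L_1,E_1,U_1)$ be a reduction of $A_1$.

\emph{(a)} Let $A=(A_1\ \ A_2)$ and $Q=L_1A_2$. If $(L_2,E_2,U_2)$ is a
reduction of $\oI_1Q$, then a reduction of $A$ is given by
\[
L=L_2L_1,\qquad E=(E_1\ \ E_2),\qquad
U=\begin{pmatrix}U_1&\ -U_1E_1^TQU_2\\0&U_2\end{pmatrix}.
\]

\emph{(b)} Let $A=\begin{pmatrix}A_1\\A_2\end{pmatrix}$ and $B=A_2U_1$. If
$(L_2,E_2,U_2)$ is a reduction of $B\oJ_1$, then a reduction of $A$ is given by
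\[
L=\begin{pmatrix}L_1&0\\-L_2BE_1^TL_1\ &L_2\end{pmatrix},\qquad
E=\begin{pmatrix}E_1\\E_2\end{pmatrix},\qquad U=U_1U_2 .
\]

In both cases $U$ is unitriangular if $U_1$ and $U_2$ are.
\end{lemma}
\begin{proof}
Part (b) is the transpose of (a). The formulas show that $L$ and $U$ are
triangular and nonsingular, and they give the last assertion. It remains to
check $E$ and (\ref{def}) in case (a).

The matrix $\oI_1Q$ vanishes in the rows where $E_1$ is nonzero. By
Proposition~\ref{zero}, so does $E_2$. Thus $E$ is a truncated permutation
matrix with $\oI_E=\oI_1\oI_2$ and $\oJ_E=\mathrm{diag}(\oJ_1,\oJ_2)$. Also
$E_1=\oI_2E_1$, so $L_2\oI_2=\oI_2$ gives $L_2E_1=E_1$. Now
\[
LAU=L_2\bigl(E_1\quad (Q-E_1E_1^TQ)U_2\bigr)
   =\bigl(L_2E_1\quad L_2\oI_1QU_2\bigr)=(E_1\ \ E_2).
\]
Diagonal matrices commute, so
$L\oI_E=L_2L_1\oI_1\oI_2=L_2\oI_2\oI_1=\oI_E$. Finally, $\oJ_EU=\oJ_E$ because
$\oJ_kU_k=\oJ_k$ for $k=1,2$ and $\oJ_1U_1E_1^T=\oJ_1E_1^T=0$. \qed
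\end{proof}

We say that a matrix has \emph{size at most $h$} if it has at most $h$ rows and
at most $h$ columns. As in \cite{Mal}, a product with a truncated permutation
matrix is not counted as a multiplication, since it only copies rows or columns
or sets them to zero.

\begin{theorem}\label{main}
Every matrix over a field has an $LEU$-decomposition. For a matrix of size at
most $2h$, one can be computed from $4$ $LEU$-decompositions and $17$
multiplications of matrices of size at most $h$, together with a bounded number
of additions, subtractions and products with truncated permutation matrices.
The second and third decompositions can be computed in parallel.
\end{theorem}
\begin{proof}
For the scalar $0$ take $(1,0,1)$, and for a scalar $a\ne0$ take
$(a^{-1},1,1)$. For an empty matrix take $L=\Id$ and $U=\Id$.

Now let $A$ have size at most $2h$. Cut it into blocks of size at most $h$,
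some possibly empty:
\[
A=(A_1\ \ A_2)=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}.
\]
Apply Lemma~\ref{two}(a). It asks for decompositions of the block columns $A_1$
and $\oI_1Q$, and we obtain each of them from Lemma~\ref{two}(b). The result is
an $LEU$-decomposition of $A$. Taking $h=\lceil s/2\rceil$ proves existence by
induction on the size $s\ge2$.

Each use of (b) needs two decompositions and four multiplications: one for $B$,
one for $U$, and two for the lower left block of $L$. In (a), the matrices
$L_1,L_2$ are $2\times2$ block lower triangular, while $U_1$, $U_2$ and
$E_1^TQ$ are single blocks. The count is therefore as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Step & Decompositions & Multiplications\\
\hline
decompose $A_1$ by (b)     & 2 & 4\\
$Q=L_1A_2$                 & 0 & 3\\
decompose $\oI_1Q$ by (b)  & 2 & 4\\
$L_2L_1$                   & 0 & 4\\
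$U_1(E_1^TQ)U_2$           & 0 & 2\\
\hline
Total                      & 4 & 17\\
\hline
\end{tabular}
\end{center}

Let $(L_{11},E_{11},U_{11})$ be the first decomposition, that of $A_{11}$. The
second is applied to $A_{21}U_{11}\oJ_{11}$. The third is applied to the upper
block of $\oI_1L_1A_2$, which is $\oI_{11}L_{11}A_{12}$. Both inputs are known
as soon as the first decomposition is. \qed
\end{proof}

This algorithm is deterministic, and it is pivot-free in the sense of
\cite{Mal}. The cuts depend only on the dimensions, no pivot is searched for,
and no rows or columns are exchanged to bring a pivot into place. The only test
on field elements is whether a $1\times1$ block is zero.

\begin{theorem}\label{cost}
Suppose that two matrices of order $n$ can be multiplied with
$M(n)=\gamma n^\beta+o(n^\beta)$ multiplications in $F$, where $\gamma>0$ and
$2<\beta\le3$. Then the algorithm above computes an $LEU$-decomposition of any
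matrix of size at most $s$ with at most
\[
\frac{17\gamma}{2^\beta-4}\,s^\beta+o(s^\beta)
\]
multiplications and divisions. Outside the matrix products it performs
$O(s^2\log s)$ operations.
\end{theorem}
\begin{proof}
Let $t(s)$ be the worst-case number of multiplications and divisions. Then
$t(1)=1$, and for $s\ge2$ Theorem~\ref{main} gives
\[
t(s)\le 4\,t(\lceil s/2\rceil)+17\,M(\lceil s/2\rceil).
\]
With $k=\lceil\log_2s\rceil$ and $s_j=\lceil s/2^j\rceil$, this unrolls to
\[
t(s)\le 4^k+17\sum_{j=1}^{k}4^{j-1}M(s_j).
\]
Here $4^k<4s^2$, and $s_j\le 2s/2^j$ for $j\le k$. After division by $s^\beta$,
the $j$th term of the sum is thus $O(4^j2^{-j\beta})$ uniformly in $s$. For
fixed $j$ it tends to $\gamma4^{j-1}2^{-j\beta}$ as $s\to\infty$. Since
$\beta>2$, dominated convergence gives
\[
\limsup_{s\to\infty}\frac{t(s)}{s^\beta}
\le 17\gamma\sum_{j\ge1}4^{j-1}2^{-j\beta}=\frac{17\gamma}{2^\beta-4}.
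\]
The work outside the products is
$\sum_{j=0}^{k}4^j\,O(s_j^2)=O(s^2\log s)$. \qed
\end{proof}

Two more products give the generalized Bruhat decomposition of
Proposition~\ref{bruhat}. If $A$ is invertible, one more product gives
$A^{-1}=UE^TL$. For any $A$, the nonzero columns of $U\oJ_E$ form a basis of
the kernel, and sorting the rows of $LA=EU^{-1}$ gives an echelon form. The
nonzero rows and columns of $E$ select a nonsingular submatrix of $A$ of order
$\mathrm{rank}\,A$. This follows from
$I_EAJ_E=(I_EL^{-1}I_E)\,E\,(J_EU^{-1}J_E)$, since principal submatrices of a
nonsingular triangular matrix are nonsingular.

\section{Conclusion}

The fast pivot-free $LEU$-decomposition over an arbitrary field follows from
one two-block formula and its transpose. The argument keeps the four recursive
calls, the 17 multiplications and the two parallel calls of the original
algorithm. It applies directly to rectangular matrices of any size. In
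particular, for $2<\beta\le3$ the leading constant $17\gamma/(2^\beta-4)$ is
valid for all orders, with no padding to a power of two.

\end{document}
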